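# Causal Graphs as Time and Space Bounds: A Machine Characterisation of Planning for All Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of planning has been studied for many classes of causal graphs, but the results that cover arbitrary classes only separate tractable cases from intractable ones. We determine what planning can compute over each causal graph $G$ when domain sizes are unrestricted. Plan existence over $G$ is polynomial-time equivalent to acceptance by a nondeterministic machine that uses $G$ as its tape, can read the ancestors of its current cell, and needs only $n^{O(r)}$ steps at each vertex of rank $r$. The rank measures how far directed walks extend on both sides of a vertex. Both reductions preserve the graph, and the equivalence is unconditional.

It follows that only reachability in the causal graph matters: an instance whose causal graph lies within the transitive closure of $G$ can be compiled into one whose causal graph is exactly $G$. It also follows that planning for a graph class is in **NP** if and only if its unilateral components have bounded size, provided that **NL** is not contained in $\mathbf{NTIME}(n^c)$ for any fixed $c$. We prove that this proviso is necessary, and we likewise identify the exact assumption behind the tractability theorem of Chen and Giménez. Finally, every recursively enumerable class is tractable, **XNLP**-complete or **XNL**-complete when the parameter is the number of variables.

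## 1. Introduction

We begin with what is known about causal graphs and the complexity of planning, and then describe the new results and the ideas they build on.

### 1.1 Background

The causal graph of a planning instance records which variables are involved in changing which others. It goes back to work on abstraction (Knoblock, 1994) and is central to the Fast Downward planner (Helmert, 2006). A long line of research asks how its shape affects the complexity of planning.

Most answers concern particular shapes. Planning is **NP**-hard for in-stars and out-stars (Domshlak & Dinitz, 2001) and for directed paths (Giménez & Jonsson, 2009). It is **NP**-complete for directed-path singly connected graphs with binary variables (Brafman & Domshlak, 2003), and **PSPACE**-complete for acyclic graphs in general (Jonsson, Jonsson, & Lööw, 2013). It is tractable for polytrees when both depth and domain size are bounded (Bäckström, Jonsson, & Ordyniak, 2019).

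Two articles treat arbitrary graph classes. Chen and Giménez (2010) proved that planning is tractable exactly when the weakly connected components have bounded size, assuming $\mathbf{W}[1]\not\subseteq\textbf{nu-FPT}$. Bäckström and Jonsson (2013) asked for a picture in terms of the standard complexity classes. They proved **NP**-hardness for unbounded components under a condition called SP-closure, and gave a non-uniform hardness result for certain slowly growing classes. They also showed that classes with polylogarithmic components are not **NP**-hard unless the exponential time hypothesis fails.

These results leave most of the range between **P** and **PSPACE** unexplored. They do not say which classes are in **NP**, which are **PSPACE**-complete, or what the intermediate ones are complete for. More basically, they do not say when one causal graph can do the work of another.

### 1.2 Our Contributions

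Our main result, Theorem 11, characterises plan existence for every causal graph by a sequential machine with explicit resource bounds. Each vertex provides one memory cell of $O(\log n)$ bits. Its *rank* is the largest $r$ such that some directed walk ending there and some directed walk starting there each visit at least $r$ distinct vertices. The machine may spend $n^{O(r)}$ steps at a vertex of rank $r$. The theorem needs no closure property, density condition or complexity assumption. As in the two articles above, domain sizes are unrestricted throughout.

The first consequence is that edges implied by transitivity add no computational power (Theorem 12). Bäckström and Jonsson (2013, Lemma 20) showed that a dependency can be routed through a new vertex when the causal graph is a polypath. We show that all dependencies in any instance can be routed along directed paths simultaneously, using the existing vertices, at polynomial cost.

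The second consequence is a classification by two parameters. The size of the weakly connected components governs space. The size of the *unilateral* components, which is the largest number of vertices visited by one directed walk, governs nondeterministic time.

| Planning for the class is | if | and only if, assuming |
|---|---|---|
| in **P** | weak components are bounded | $\mathbf{NTISP}(n^2,\log n)\not\subseteq\mathbf{DTIME}(n^c)$ for all $c$ |
| in **NP** | unilateral components are bounded | $\mathbf{NL}\not\subseteq\mathbf{NTIME}(n^c)$ for all $c$ |
| **NP**-hard, non-uniformly | weak components grow polynomially | a circuit lower bound for SAT |
| **PSPACE**-hard, non-uniformly | unilateral components grow polynomially | a nondeterministic circuit lower bound for QBF |

In the first two rows the assumption is *equivalent* to the dichotomy (Theorem 15). The first row thus gives the weakest assumption under which the theorem of Chen and Giménez holds, stated in standard classes. We also obtain unconditional trichotomies and completeness results for classes with polylogarithmic components.

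Several ingredients come from earlier work. Reversible variables were exploited by Williams and Nayak (1997) and by Chen and Giménez (2010). Bounding the changes of a variable in terms of its descendants is a standard way to bound plan length (Rintanen & Gretton, 2013; Abdulaziz, Gretton, & Norrish, 2015). Forcing neighbours to follow a common sequence is the idea of the fence construction of Bäckström and Jonsson (2013). Giménez and Jonsson (2009) prevented message loss on a path by matching a limited supply with an equal demand, and a related device is used for lossy counter machines (Schnoebelen, 2010). Wehar (2014) related the exponent of automata intersection to the power of **NL**. The new technical content is a pair of simulations that match at every vertex of every graph, although different parts of the graph run on very different time scales.

Section 2 fixes notation and Section 3 defines the machines. Sections 4 and 5 give the two simulations and the main theorem. Section 6 derives the classification, and Section 7 is a discussion.

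## 2. Preliminaries

This section collects the notation for planning, graphs and complexity classes. Logarithms are to base 2.

### 2.1 Planning

A planning instance $\Pi=(V,\mathsf{init},\mathsf{goal},A)$ has variables with finite domains, an initial state, a partial goal state and a set of operators. An operator $a=\langle\mathsf{pre}(a);\mathsf{post}(a)\rangle$ consists of two partial states, the second non-empty. It is applicable in states that agree with $\mathsf{pre}(a)$, and it overwrites them with $\mathsf{post}(a)$. A *plan* is a sequence of successively applicable operators from $\mathsf{init}$ to a state that agrees with $\mathsf{goal}$. The instance is *solvable* if it has a plan.

Domains are listed explicitly, so the size $n=\|\Pi\|\ge2$ bounds the numbers of variables, values and operators. An operator is *simple* if it has a single postcondition, on a variable $v$, and has preconditions only on $v$ and at most one other variable.

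The *causal graph* $CG(\Pi)$ has vertex set $V$. It has an edge $(u,v)$, for $u\ne v$, if some operator has a pre- or postcondition on $u$ and a postcondition on $v$. For an isomorphism-closed class $\mathcal C$ of directed graphs, $\mathsf{PlanExist}(\mathcal C)$ asks whether $\Pi$ is solvable, under the promise that $CG(\Pi)\in\mathcal C$.

If $CG(\Pi)$ is a subgraph of $G$, then $\Pi$ can be *filled* to have causal graph exactly $G$ (cf. Bäckström & Jonsson, 2013, Lemma 17). Add the missing variables, add a new non-initial value $\star$ to every domain, and add $\langle u=\star;v=\star\rangle$ for every edge $(u,v)$ of $G$. None of these operators ever becomes applicable.

### 2.2 Graphs

Graphs are directed and loopless, and $N$ denotes the number of vertices. Two vertices are *neighbours* if an edge joins them in either direction. We abbreviate weakly and strongly connected components to *weak* and *strong components*. A vertex $u$ is an *ancestor* of $v$, and $v$ a *descendant* of $u$, if there is a directed walk, possibly empty, from $u$ to $v$. We use the same terms for strong components.

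The *span* of a directed walk is the number of distinct vertices on it. We use the following parameters.

- $\mathsf{cc\text{-}size}(G)$ is the size of a largest weak component.
- $\mathsf{uc\text{-}size}(G)$ is the largest span of a walk, that is, the size of a largest unilateral component.
- $\mathsf{depth}(v)$ is the largest span of a walk ending in $v$.
- $\mathsf{height}(v)$ is the largest span of a walk starting in $v$.
- $\mathsf{rank}(v)=\min\{\mathsf{depth}(v),\mathsf{height}(v)\}$.

**Proposition 1.** *The following hold in every graph $G$.*

1. *Depth and height are constant on a strong component $S$, and at least $|S|$. If a strong component $R\neq S$ is an ancestor of $S$, then $\mathsf{depth}(S)\ge\mathsf{depth}(R)+|S|$ and $\mathsf{height}(R)\ge\mathsf{height}(S)+|R|$.*
2. *If $w$ lies on a directed walk from $u$ to $v$, then $\mathsf{rank}(w)\ge\min\{\mathsf{rank}(u),\mathsf{rank}(v)\}$.*
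3. *Every vertex $z$ belongs to a weakly connected set $X(z)$ of at least $\mathsf{rank}(z)/2$ vertices, each of rank at least $\mathsf{rank}(z)/2$.*
4. *Some vertex has rank at least $\mathsf{uc\text{-}size}(G)/2$.*

*Proof.* 1) A walk that meets a strong component can be made to visit all of it.

2) We have $\mathsf{depth}(w)\ge\mathsf{depth}(u)$ and $\mathsf{height}(w)\ge\mathsf{height}(v)$.

3) Let $r=\mathsf{rank}(z)$. Take a walk of span at least $r$ starting in $z$, and let $X(z)$ consist of its first $\lceil r/2\rceil$ distinct vertices. Each has depth at least $r$ and height at least $r-\lceil r/2\rceil+1$.

4) On a walk of maximum span $k$, take the $\lceil k/2\rceil$-th distinct vertex. □

The *level* of $v$ is $\mathsf{lev}(v)=\lfloor\log\mathsf{rank}(v)\rfloor$. An *$i$-block* is a weak component of the subgraph induced by the vertices of level at least $i$. Each $(i+1)$-block lies in one $i$-block. By Proposition 1(2), no vertex of one $i$-block is an ancestor of a vertex of another $i$-block. All these objects can be computed in polynomial time from the acyclic graph of strong components.

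### 2.3 Complexity Classes

$\mathbf{NTISP}(t,s)$ contains the languages accepted by a nondeterministic Turing machine in time $O(t)$ and work space $O(s)$ simultaneously. A promise problem belongs to a class if some machine of the corresponding kind is correct on all inputs that satisfy the promise. Reductions are polynomial-time many-one reductions unless stated otherwise. A *non-uniform* reduction may also use polynomial advice.

## 3. Graph Machines

A graph machine is a nondeterministic Turing machine whose tape is a graph. It has no separate input, since the input can be built into its transitions.

**Definition 2.** A *$G$-machine* $M$ has an alphabet $\Gamma$, a state set $Q$ with an initial and an accepting state, and a list of transitions, all given explicitly. Each vertex of $G$ holds a cell, initially blank. Each weak component has one head, which starts at a specified vertex in the initial state.

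A *transition* is a tuple $\tau=(v,q,x,u,y,v',q',x')$, where $u$ is an ancestor of $v$, and $v'$ is $v$ or a neighbour of $v$. It is applicable if a head is at $v$ in state $q$, cell $v$ holds $x$, and cell $u$ holds $y$. It writes $x'$ in cell $v$ and moves that head to $v'$ in state $q'$. We say that $\tau$ *starts* at $v$ and *ends* at $v'$.

A run is *accepting* if it ends with all heads in the accepting state. It is *$b$-bounded* if, for every vertex $v$, at most $b^{\mathsf{rank}(v)}$ of its transitions start at $v$.

An instance of $\mathsf{Accept}(\mathcal C)$ is a $G$-machine $M$ with $G\in\mathcal C$, together with an integer $b\ge2$ in unary. It is promised that if $M$ has an accepting run, then it has a $b$-bounded one. The question is whether $M$ has an accepting run.

The promise is the common convention of measuring a nondeterministic machine by its cheapest accepting run. As an example, all vertices have rank 1 in a *fence*, an oriented path whose edges alternate in direction. A machine on a fence therefore runs in polynomial time. On a directed path, the middle vertices have rank $\Omega(N)$ and can be visited exponentially often.

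**Proposition 3.** *In a $b$-bounded run, at most $3Nb^r$ transitions start or end at a vertex of rank at most $r$.*

*Proof.* At most $Nb^r$ transitions start at such vertices. A transition that ends at one is either the last transition of its head, or the next transition of that head starts there. □

## 4. From Planning to Machines

A variable of small depth may have to change exponentially often to serve its descendants, so a machine cannot afford to execute a plan step by step. We first show that almost all of these changes can be left implicit.

### 4.1 Loose Plans

Fix an instance $\Pi$ of size $n$ and let $G=CG(\Pi)$. In this section, *component* means strong component. The postconditions of an operator lie in a single component $S$, and we call it an operator *on* $S$. Its preconditions lie in $S$ and in components that have an edge into $S$.

Fix a set $U$ of variables that is closed under taking ancestors. For each state $s$ and component $S$, we define a set $\mathsf{Av}_s(S)$ of *available* assignments to $S$, by induction on depth.

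- An operator $a$ on $S$ is *enabled* in $s$ if, for every component $R\ne S$ on which it has a precondition, some member of $\mathsf{Av}_s(R)$ agrees with $\mathsf{pre}(a)$.
- $D_s(S)$ is the directed graph on the assignments to $S$ whose edges are the applications of enabled operators on $S$, ignoring their preconditions outside $S$.
- If $S\subseteq U$, then $\mathsf{Av}_s(S)$ consists of the assignments that are mutually reachable with $s{\restriction}S$ in $D_s(S)$. Otherwise $\mathsf{Av}_s(S)=\{s{\restriction}S\}$.

An operator on $S$ is *loosely applicable* in $s$ if it is enabled and its preconditions on $S$ hold in $s$. This depends only on the values of ancestors of $S$. A *loose plan* is defined like a plan, with loose applicability in place of applicability.

**Lemma 4.** *$\Pi$ has a loose plan if and only if it has a plan.*

*Proof.* Every plan is a loose plan, since $s{\restriction}R\in\mathsf{Av}_s(R)$.

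For the converse, fix a state $s$. For an ancestor-closed set $W\subseteq U$, let $Z(W)$ be the product of the sets $\mathsf{Av}_s(R)$ over the components $R\subseteq W$. Operators on these components mention only variables in $W$. We claim that they can transform any $t\in Z(W)$ into any $t'\in Z(W)$.

We use induction on $|W|$. Choose a component $R\subseteq W$ such that $W'=W\setminus R$ is ancestor-closed, and take a path from $t{\restriction}R$ to $t'{\restriction}R$ in $D_s(R)$. Each operator on the path is enabled in $s$, so its preconditions outside $R$ hold in some member of $Z(W')$. By induction we can move $W'$ to that member and then apply the operator. After the last operator, we move $W'$ to $t'{\restriction}W'$. This proves the claim.

Now let $a$ be an operator on $S$ that is loosely applicable in $s$. Let $W$ be the set of ancestors of $S$ in $U\setminus S$. Move $W$ to a member of $Z(W)$ that agrees with $\mathsf{pre}(a)$, apply $a$, and move $W$ back. This has exactly the effect of the loose step. □

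**Lemma 5.** *In a shortest loose plan, the number $m(S)$ of steps on a component $S$ is at most $n^{2\,\mathsf{depth}(S)}$ if $S\subseteq U$, and at most $n^{2\,\mathsf{height}(S)}$ otherwise.*

*Proof.* Suppose $S\subseteq U$, and cut the plan at the steps on proper ancestors of $S$. Within one piece, $D_s(S)$ is constant. Suppose that $S$ returns to an earlier assignment within a piece. All its assignments in between are then mutually reachable in $D_s(S)$. Deleting the intervening steps on $S$ therefore leaves $\mathsf{Av}_s(S)$ unchanged at every remaining step. By induction on depth, all other available sets are unchanged too. We obtain a shorter loose plan, a contradiction.

Each piece thus has fewer than $n^{|S|}$ steps on $S$. With $R$ ranging over the proper ancestors of $S$, induction and Proposition 1(1) give
$$m(S)\le n^{|S|}\Big(1+\sum_R m(R)\Big)\le n^{|S|}\cdot n\cdot n^{2(\mathsf{depth}(S)-|S|)}\le n^{2\,\mathsf{depth}(S)}.$$

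If $S\not\subseteq U$, cut instead at the steps on proper descendants of $S$. Within a piece, no step on another component depends on $S$, so repetitions can again be deleted. The same calculation applies with height in place of depth. □

For the rest of this section, let $U=\{v\mid\mathsf{depth}(v)\le\mathsf{height}(v)\}$. This set is ancestor-closed, and Lemma 5 gives $m(S)\le n^{2\,\mathsf{rank}(S)}$ for every $S$.

We must also limit the travel between steps. Call two consecutive steps an *$i$-jump* if their components do not lie in a common $i$-block.

**Lemma 6.** *If $\Pi$ is solvable, then some shortest loose plan has $n^{O(2^i)}$ $i$-jumps for every $i\ge0$.*

*Proof.* Order the $i$-blocks linearly for each $i$, so that the order of the $(i+1)$-blocks respects that of the $i$-blocks containing them. Take a shortest loose plan. For $i=0,1,\dots$ in turn, stably sort each maximal segment of steps of level at least $i$ by $i$-block.

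Such a sort only needs to exchange adjacent steps in different $i$-blocks. Neither of their components is an ancestor of the other, so the result is still a loose plan. For $i>0$, the segment is sorted by $(i-1)$-block both before and after this stage. Hence the stage does not change which $j$-block occurs at any position, for $j<i$.

Let $m_i\le n^{1+2^{i+1}}$ be the number of steps of level below $i$. At most $2m_i$ of the $i$-jumps involve such a step. The others lie within at most $m_i+1$ sorted segments, and there are fewer than $n$ in each. □

### 4.2 The Simulation

**Lemma 7.** *Given $\Pi$, we can construct in polynomial time a $CG(\Pi)$-machine $M$ and a unary number $b$ with the following properties. If $\Pi$ is solvable, then $M$ has a $b$-bounded accepting run. If $M$ has an accepting run, then $\Pi$ is solvable.*

*Proof.* A *word* is a string of $O(\log n)$ bits. Cell $v$ stores the value of $v$ in the current state $s$, with blank meaning $\mathsf{init}(v)$, and a constant number of scratch words. The state of a head consists of a constant number of words. The transitions for the following procedure can therefore be listed in polynomial time.

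Each head repeatedly guesses an operator $a$ on some $S$ in its weak component and travels to $S$. It verifies that $a$ is loosely applicable and updates the cells of $S$. Eventually it tours its weak component, verifies the goal and accepts.

Preconditions in $S$ or outside $U$ are verified by reading the cells directly. For every other component $R$ on which $a$ has a precondition, the head runs this procedure.

> $\mathsf{Test}(R,a)$. Copy $s{\restriction}R$ to a local array $x$. Repeatedly guess an operator $a'$ on $R$ whose precondition agrees with $x$, call $\mathsf{Test}(R',a')$ for each $R'\ne R$ on which $a'$ has a precondition, and apply $a'$ to $x$. The call may return successfully when $x=s{\restriction}R$, provided that $x$ has agreed with $\mathsf{pre}(a)$ at some time.

The procedure guesses a closed walk in $D_s(R)$. By induction on depth, it can succeed exactly when some member of $\mathsf{Av}_s(R)$ agrees with $\mathsf{pre}(a)$. A walk of length at most $2n^{|R|}$ then suffices, and each of its operators causes at most $n$ recursive calls. The components on the recursion stack have total size at most $\mathsf{depth}(R)$. The test thus needs $O(\mathsf{depth}(R))$ words and $n^{O(\mathsf{depth}(R))}$ operations.

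To run the test, the head goes to a vertex $z$. We take $z\in S$ if $\mathsf{rank}(S)\ge\mathsf{rank}(R)$. Otherwise we take $z\in R$, and the head walks within $S\cup R$. Since $R\subseteq U$, we have $\mathsf{rank}(z)\ge\mathsf{rank}(R)=\mathsf{depth}(R)$. The stack therefore fits in the scratch words of the set $X(z)$ from Proposition 1(3). The test only consults $s$ on ancestors of $z$, and the head reads these values by returning to $z$. The test takes $n^{O(\mathsf{rank}(z))}$ transitions, all within $X(z)$.

An accepting run yields a loose plan, and hence a plan by Lemma 4. Conversely, suppose that $\Pi$ is solvable, and let $M$ follow the loose plan from Lemma 6. We count the transitions that start at a vertex $w$ of rank $r$.

*Processing steps.* A step on $S$ involves $w$ only if $\mathsf{rank}(S)\le2r$, and there are at most $n^{4r+1}$ such steps. If $w\in X(z)$, then $\mathsf{rank}(z)\le2r$. Each of these steps therefore contributes $n^{O(r)}$ transitions at $w$.

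*Travel.* Between consecutive steps in one weak component, let the head follow a simple path within their common block of highest level. The path can contain $w$ only if the two steps form a $(\mathsf{lev}(w)+1)$-jump. There are $n^{O(r)}$ such jumps. The initial walk and the final tour add $O(n)$ transitions.

The total is at most $n^{cr}$ for an absolute constant $c$, so we take $b=n^c$. □

## 5. From Machines to Planning

The opposite direction is harder. A head may move against the direction of an edge, while a variable learns nothing from its successors. Furthermore, a variable is never forced to notice a change in a predecessor. We overcome both problems by making neighbours spell out the same sequence of transitions. One sequence is necessarily a subsequence of the other, and clocks force their lengths to be equal.

### 5.1 Preparatory Results

We first introduce a more convenient way to describe instances. Say that $v$ *can read* $u$ if $(u,v)$ is an edge or if $u$ and $v$ lie in the same strong component.

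A *register system over $G$* consists of registers and operators. Each register is *hosted* by a vertex and has a finite domain, an initial value and a set of permitted final values. All final values are permitted unless we say otherwise. Each operator changes only registers hosted by one vertex $v$. Its preconditions concern registers hosted by $v$ and by at most one other vertex, which $v$ can read. A *solution* is an execution that ends with permitted values. The *width* is the largest product of the domain sizes at one vertex.

**Lemma 8.** *A register system over $G$ can be transformed, in time polynomial in its size, its width and $N$, into an instance $\Pi$ with simple operators and $CG(\Pi)=G$ that is solvable if and only if the system has a solution.*

*Proof.* Merge the registers at each vertex $v$ into one register $\mathit{val}_v$. Replace each operator by its completions on the at most two merged registers involved.

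Next we remove the reads within strong components, using a variant of the alternating bit protocol (Bartlett, Scantlebury, & Wilkinson, 1969). Give each vertex $w$ three initially empty registers $\mathit{lock}_w$, $\mathit{out}_w$ and $\mathit{back}_w$. For each ordered pair $(u,v)$ of distinct vertices in one strong component, fix simple directed paths from $u$ to $v$ and from $v$ to $u$. The *route* of $(u,v)$ consists of $\mathit{lock}_u$, then the registers $\mathit{out}_w$ for $w\ne u$ along the first path, and then the registers $\mathit{back}_w$ for $w\ne v$ along the second.

The *messages* of $(u,v)$ are the triples $(u,v,x)$, where $x$ is a value of $\mathit{val}_u$ or a new symbol $\bot$. Each register on the route, except the first, may copy such a message from its predecessor at any time. The lock may change

- from empty to $(u,v,x)$, if $\mathit{val}_u=x$;
- from $(u,v,x)$ to $(u,v,\bot)$, if $\mathit{back}_u=(u,v,x)$ and $x\neq\bot$;
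- from $(u,v,\bot)$ to empty, if $\mathit{back}_u=(u,v,\bot)$.

Operators that change $\mathit{val}_u$ now require $\mathit{lock}_u$ to be empty. In operators that change $\mathit{val}_v$, the precondition $\mathit{val}_u=x$ is replaced by $\mathit{out}_v=(u,v,x)$.

An original step is simulated by sending first $x$ and then $\bot$ around the route. Conversely, consider any execution. List the third entries of the $(u,v)$-messages currently on the route, in route order, and let $x$ be the current value of $\mathit{val}_u$. The list has the form

- $x^*\bot^*$ when $\mathit{lock}_u=(u,v,x)$;
- $\bot^*x^*$ when $\mathit{lock}_u=(u,v,\bot)$;
- $\bot^*$ otherwise.

Indeed, copying and overwriting only duplicate or delete entries. The second and third kinds of lock change occur only when the first and last entries agree, and hence when all entries agree. So $\mathit{out}_v=(u,v,x)$ with $x\ne\bot$ implies $\mathit{val}_u=x$, and the execution projects to one of the original system.

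All reads between distinct vertices now follow edges of $G$. Merge the registers at each vertex again. Give each resulting variable a new goal value that can be entered from its permitted final values and can be neither left nor read. Finally, fill the instance to $G$. □

We now construct the clocks. A *counter* $\zeta$ has a count $c(\zeta)$, initially 0, which is incremented by *ticks*. Only a residue of the count is stored. A *link of type $(\alpha,\beta)$* from a counter $\xi$ to $\zeta$ obliges $\zeta$ to *inspect* $\xi$ in preparation for each tick. The inspection for tick $j$ succeeds exactly when
$$\lfloor c(\xi)/\beta\rfloor\equiv\lceil j/\alpha\rceil\pmod 2 .$$
This only requires $c(\xi)$ modulo $2\beta$ and $c(\zeta)$ modulo $2\alpha$. A counter with several incoming links inspects them one at a time.

At a successful inspection for tick $j$, we have $\lfloor c(\xi)/\beta\rfloor\ge\lceil j/\alpha\rceil$. Indeed, the left side is at least $\lceil j/\alpha\rceil-1$ by induction on $j$, and parity excludes equality. Hence, at all times,
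$$c(\zeta)/\alpha\le c(\xi)/\beta. \tag{1}$$

**Lemma 9.** *Suppose that a register system over $G$ has a counter $(w,i)$, with its parity stored at $w$, for each vertex $w$ and each $i\le\mathsf{lev}(w)$. Let $B\ge2$ and $T_i=B^{2^i}$. We can add counters and links, multiplying the width by a polynomial in $N$ and $B$, such that the following hold.*

1. *Each $(w,i)$ gets one incoming link. It has type $(1,1)$ and comes from a counter hosted by $w$.*
2. *In every solution, each $(w,i)$ ticks exactly $T_i$ times.*
3. *Suppose that an execution consists of successive sweeps, $T_i$ of each level $i$, where a sweep of level $i$ ticks every counter $(w,i)$ once. Then the new counters can be operated between the sweeps so that all their links are satisfied and they end with permitted values.*

*Proof.* We build a rooted *supply forest* whose nodes are hosted by vertices, with a distinguished node $\mathsf{s}(w)$ for each vertex $w$. Process the strong components $S$ in topological order. If $S$ has incoming edges, choose one, $(u,v)$, with $\mathsf{depth}(u)$ maximum. Then $\mathsf{depth}(S)=\mathsf{depth}(u)+|S|$. Create a path with two nodes hosted by each vertex of $S$, beginning with $v$, and attach it below $\mathsf{s}(u)$. If $S$ has no incoming edge, the path starts a new tree. For each $w\in S$, add a child $\mathsf{s}(w)$, hosted by $w$, to the last node of the path.

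Each vertex hosts three nodes, and the host of a child can read the host of its parent. Define the *position* of a node as the number of nodes on its path from the root. Then $\mathsf{s}(w)$ has position at least $2\,\mathsf{depth}(w)$.

The same construction on the reverse of $G$ gives a *demand forest*. Its distinguished nodes $\mathsf{d}(w)$ have position at least $2\,\mathsf{height}(w)$, and the host of a parent can read the hosts of its children.

Fix a level $i$. For each $w$ with $\mathsf{lev}(w)\ge i$, both $\mathsf{s}(w)$ and $\mathsf{d}(w)$ have position at least $2^{i+1}$. Place one level-$i$ counter on every node of position at least $2^i$ that lies on the root path of such a distinguished node. Those at position $2^i$ are *top* counters. Call a forest edge *geared* if both its ends have positions in $[2^i,2^{i+1})$. Each of the root paths in question has exactly $2^i-1$ geared edges. Connect the counters as follows.

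- In the supply forest, links go from parent to child. They have type $(B,1)$ on geared edges and $(1,1)$ elsewhere. A top counter can tick at most $B$ times.
- Links of type $(1,1)$ go from the counter at $\mathsf{s}(w)$ to $(w,i)$, and from $(w,i)$ to the counter at $\mathsf{d}(w)$.
- In the demand forest, links go from child to parent. They have type $(1,B)$ on geared edges and $(1,1)$ elsewhere. A top counter must end with residue $B$ modulo $2B$.

A node needs a count modulo $2B$ only for the single level $i$ such that its position lies in $[2^i,2^{i+1})$. For all other levels it stores a parity, which takes at most $1+\log N$ bits in total. One further register, shared by all levels, records which tick is being prepared and how many inspections are done. The increase in width is therefore polynomial.

By (1), the supply side gives $c(w,i)\le B\cdot B^{2^i-1}=T_i$. At the end of a solution, the demand side gives $c(w,i)\ge T_i$. This proves part 2.

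For part 3, put $g(\zeta)=B^{\max\{0,\,2^{i+1}-1-p\}}$ for a level-$i$ counter $\zeta$ at position $p$. Before the $j$-th sweep of level $i$, raise each supply count to $\lceil j/g(\zeta)\rceil$, parents first. After the sweep, raise each demand count to $\lfloor j/g(\zeta)\rfloor$, children first. Each counter ticks at most once in this update, and the two sides of every inspected congruence are equal as integers. When $j=T_i$, all top counts equal $B$. □

### 5.2 The Simulation

**Lemma 10.** *Given a $G$-machine $M$ and a unary number $b$, we can construct in polynomial time an instance $\Pi$ with simple operators and $CG(\Pi)=G$ that has the following properties. If $M$ has a $b$-bounded accepting run, then $\Pi$ is solvable. If $\Pi$ is solvable, then $M$ has an accepting run.*

*Proof.* By Lemma 8, it suffices to construct a register system of polynomial size and width. Order the vertices so that all edges between different strong components go forwards. Every vertex can then read its earlier neighbours. Call an edge $(w',w)$ *rising* if $\mathsf{lev}(w')\le\mathsf{lev}(w)$.

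The *level* of a transition $\tau=(v,q,x,u,y,v',q',x')$ is $\min\{\mathsf{lev}(v),\mathsf{lev}(v')\}$. Fix a directed path from $u$ to $v$, and let $z(\tau)$ be its first vertex of level at least $\mathsf{lev}(v)$. By Proposition 1(2), the vertices $v$, $v'$ and $z(\tau)$ lie in a common block $K(\tau)$ of the level of $\tau$.

Every vertex $w$ before $z(\tau)$ on this path satisfies $\mathsf{height}(w)\ge\mathsf{rank}(v)>\mathsf{rank}(w)$, so its rank equals its depth. Since depth does not decrease along a path, all edges from $u$ to $z(\tau)$ are rising.

The *letters of level $i$* are the transitions of level $i$ and a dummy letter $\#_i$.

*Construction.* Each vertex $w$ hosts the following.

- Registers $\mathit{cell}_w\in\Gamma$ and $\mathit{head}_w\in Q\cup\{\bot\}$, which initially describe the initial configuration of $M$.
- A counter $(w,i)$ for each $i\le\mathsf{lev}(w)$, stored as a parity.
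- A register $\mathit{last}_w$, which holds a letter and is initially empty.
- A register $\mathit{mirror}_w$, which holds a pair in $V(G)\times\Gamma$ and is initially empty.
- A control register, initially *idle*, which otherwise records a letter and the progress of the round described below.

Add the clocks of Lemma 9 with $B=3Nb^2$. An idle vertex $w$ may perform a *round* with any letter $\sigma$ of level $i\le\mathsf{lev}(w)$. If $\sigma$ is a transition, write $\sigma=(v,q,x,u,y,v',q',x')$. For a dummy letter, the clauses that mention these entries are omitted.

1. *Open.* If $w=v$, require $\mathit{head}_w=q$ and $\mathit{cell}_w=x$. If $w=z(\sigma)$, require $\mathit{mirror}_w=(u,y)$.
2. *Inspect.* Inspect the link into $(w,i)$. Then, for each earlier neighbour $w'$ of level at least $i$ in turn, require $\mathit{last}_{w'}=\sigma$ and $c(w',i)\equiv c(w,i)+1\pmod2$ in a single operator.
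3. *Close.* In a single operator, tick $(w,i)$, set $\mathit{last}_w=\sigma$, empty $\mathit{mirror}_w$ and become idle. If $w=v$, also set $\mathit{cell}_w=x'$. If $w=v'$, set $\mathit{head}_w=q'$, and if $w=v\ne v'$, set $\mathit{head}_w=\bot$.

There are two further kinds of operator. An idle vertex $w$ may set $\mathit{mirror}_w=(w,\mathit{cell}_w)$. For a rising edge $(w',w)$, the vertex $w$ may copy $\mathit{mirror}_{w'}$ if both vertices are idle and $c(w',i)\equiv c(w,i)\pmod 2$ for all $i\le\mathsf{lev}(w')$.

At the end, every vertex must be idle and every head register must hold $\bot$ or the accepting state. The size and width of the system are polynomial.

*From a run to a solution.* Take a $b$-bounded accepting run. By Proposition 3, it has at most $3Nb^{2^{i+1}}\le T_i$ transitions of level $i$. Append dummy letters until there are exactly $T_i$ letters of each level $i$, and process the letters in order.

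If the current letter is a transition $\tau$, first pass $(u,\mathit{cell}_u)$ along the rising path to $z(\tau)$. Then let all vertices of sufficiently high level perform a round with the letter, in the fixed vertex order. This is a sweep, so Lemma 9(3) takes care of the clocks. Between sweeps, all vertices are idle, all counts $c(w,i)$ of the same level agree, and the cell and head registers describe the current configuration. All requirements are therefore met.

*From a solution to a run.* Fix a solution. By Lemma 9(2), each vertex $w$ performs exactly $T_i$ rounds of each level $i\le\mathsf{lev}(w)$. We proceed in four steps.

**Step 1: Neighbours agree.** Let $w'$ be an earlier neighbour of $w$, and let $\ell$ be the smaller of their levels. Call a round of either vertex *shared* if its level is at most $\ell$. Match each shared round of $w$ with the round that $w'$ had most recently closed when it was inspected. Matched rounds have the same letter, and the matching is monotone.

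The matching is also injective. Otherwise two consecutive shared rounds of $w$ would have the same match. They would then have the same level $i$ and require opposite parities of $c(w',i)$, which is impossible. Since both vertices have equally many shared rounds, we obtain:

> (∗) The $k$-th shared rounds of $w$ and $w'$ have the same letter. The former inspects $w'$ after the latter has closed and before $w'$ closes another round.

**Step 2: A global order.** By (∗), all vertices of an $i$-block $K$ have the same sequence of letters of level at most $i$. Identify their $j$-th rounds of level $i$ as one *event* of $K$.

There is a linear order $\prec$ on all events that agrees with the order of rounds at each vertex. To see this, suppose that the events of level below $i$ have been ordered. The vertices of an $i$-block $K$ take part in the same lower events, and they all interleave these with the events of $K$ in the same way. The events of $K$ can therefore be inserted. Different $i$-blocks are disjoint, so their insertions do not conflict.

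**Step 3: Mirrors are correct.** We claim that the following holds whenever $\mathit{mirror}_w=(u,y)$. The vertex $w$ takes part in all events of $u$, and $y$ is the value of $\mathit{cell}_u$ after exactly those events of $u$ that $w$ has closed so far.

The claim holds when $w$ mirrors its own cell, and closing a round empties the mirror. It remains to consider a copy along a rising edge $(w',w)$. Here $w$ takes part in all events of $w'$. It suffices to show that both have closed the same events of $w'$ at the time of the copy.

Suppose first that $w'$ is earlier than $w$. All rounds of $w'$ are shared. If $w$ is idle and has closed $k$ shared rounds, then (∗) shows that $w'$ has closed $k$ or $k+1$ rounds. The parity condition excludes $k+1$. If instead $w$ is earlier, then the two vertices lie in one strong component and have equal levels. The same argument applies with their roles exchanged, since $w'$ is idle too.

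**Step 4: The run.** Call an event *proper* if its letter is a transition $\tau$ and its block is $K(\tau)$. No other event changes a cell or head register. Go through the proper events in the order $\prec$, giving each vertex the cell and head values that it had after its preceding events.

These values initially describe the initial configuration. Suppose that they describe a reachable configuration just before a proper event with letter $\tau$. The opening requirement at $v$ verifies $q$ and $x$. By Step 3, the opening requirement at $z(\tau)$ verifies that cell $u$ holds $y$. Thus $\tau$ is applicable, and the closing operators produce the successor configuration. We obtain a run of $M$, and the permitted final values make it accepting. □

### 5.3 The Main Theorem

**Theorem 11.** *For every class $\mathcal C$ of directed graphs, $\mathsf{PlanExist}(\mathcal C)$ and $\mathsf{Accept}(\mathcal C)$ are polynomial-time equivalent. Both reductions preserve the graph and are independent of $\mathcal C$. The result holds also when planning is restricted to simple operators.*

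*Proof.* Combine Lemmas 7 and 10. □

Let $G^+$ be the transitive closure of $G$, without loops. An operator over $G^+$ may have simultaneous preconditions on all ancestors of the variables it changes. The next theorem says that this gives no additional power.

**Theorem 12.** *Given a graph $G$ and an instance $\Pi$ such that $CG(\Pi)$ is a subgraph of $G^+$, we can construct in polynomial time an instance $\Pi'$ with simple operators and $CG(\Pi')=G$ that is solvable if and only if $\Pi$ is.*

*Proof.* Fill $\Pi$ to $G^+$ and apply Lemma 7 to obtain a $G^+$-machine and a bound $b$. The graphs $G$ and $G^+$ have the same weak components and the same ancestor relation. They also have the same ranks, since every walk in $G^+$ expands to a walk in $G$.

Replace each head move between $v$ and $v'$ by a forward or backward traversal of a simple directed path in $G$, using new intermediate states. By Proposition 1(2), such a path contains a vertex of rank $r$ only if $v$ or $v'$ has rank at most $r$. By Proposition 3, a $b$-bounded run gains at most $3Nb^r$ transitions at that vertex, so it becomes $4Nb$-bounded. Now apply Lemma 10. □

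In particular, the transitive closures and the transitive reductions of any class of acyclic graphs define polynomial-time equivalent planning problems.

## 6. Classifying Graph Classes

We now translate the characterisation into standard complexity classes. All hardness results in this section hold for simple operators, and thus with at most two preconditions and one postcondition.

### 6.1 Time and Space

**Lemma 13.** *There is a nondeterministic Turing machine that accepts exactly the solvable planning instances. It accepts one of size $n$ with causal graph $G$ in time $n^{O(\mathsf{uc\text{-}size}(G))}$ and space $O(\mathsf{cc\text{-}size}(G)\log n)$ simultaneously. Solvability can also be decided deterministically in time $n^{O(\mathsf{cc\text{-}size}(G))}$.*

*Proof.* Treat one weak component at a time, storing its variables and their values, and guess a plan step by step. With $U=\varnothing$, loose plans are plans, so Lemma 5 shows that $n^{2\,\mathsf{uc\text{-}size}(G)+1}$ steps suffice. For the deterministic bound, search the state space of each weak component. □

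**Lemma 14.** *There is a polynomial-time algorithm with the following input:*

- *a nondeterministic Turing machine $\mathcal A$ with a read-only input tape and one binary work tape;*
- *a string $x$ and a unary number $m\ge2$;*
- *a graph $G$ and a weakly connected set $X$ of vertices, each of rank at least $t$.*

*It outputs an instance with causal graph $G$. The instance is solvable if $\mathcal A$ accepts $x$ within $m^t$ steps and $|X|\log m$ work cells, and unsolvable if $\mathcal A$ does not accept $x$.*

*Proof.* Build a $G$-machine that stores the work tape in $X$, using $\lceil\log m\rceil$ bits per cell. It has $x$ built into its transitions and keeps the state and head positions of $\mathcal A$ in its own state. A step of $\mathcal A$ takes $O(N)$ transitions, all within $X$. The heads in other weak components accept immediately. Apply Lemma 10 with $b=O(Nm)$. □

We use two choices of $X$. The *wide* choice is a largest weak component, with $|X|=\mathsf{cc\text{-}size}(G)$ and $t=1$. The *deep* choice comes from Proposition 1(3) and 1(4), and has $|X|,t\ge\mathsf{uc\text{-}size}(G)/4$.

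### 6.2 Membership in P and NP

Consider the following hypotheses.

- **(H1)** There is no $c$ such that $\mathbf{NTISP}(n^2,\log n)\subseteq\mathbf{DTIME}(n^c)$.
- **(H2)** There is no $c$ such that $\mathbf{NL}\subseteq\mathbf{NTIME}(n^c)$.

Hypothesis H1 follows from $\mathbf W[1]\not\subseteq\textbf{nu-FPT}$, since $k$-Clique is in $\mathbf{NTISP}(n^2,\log n)$ for each fixed $k$. If H2 fails, then padding gives $\mathbf{NSPACE}(n)\subseteq\mathbf{NTIME}(2^{\varepsilon n})$ for every $\varepsilon>0$.

**Theorem 15.**

1. *If $\mathsf{cc\text{-}size}$ is bounded on $\mathcal C$, then $\mathsf{PlanExist}(\mathcal C)$ is in **P**. The converse holds for all classes $\mathcal C$ if and only if H1 is true.*
2. *If $\mathsf{uc\text{-}size}$ is bounded on $\mathcal C$, then $\mathsf{PlanExist}(\mathcal C)$ is in **NP**. The converse holds for all classes $\mathcal C$ if and only if H2 is true.*

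*Proof.* Both membership claims follow from Lemma 13. The first is due to Chen and Giménez (2010).

Suppose that $\mathsf{uc\text{-}size}$ is unbounded on $\mathcal C$ and that $\mathsf{PlanExist}(\mathcal C)$ is in **NP**. Let $L\in\mathbf{NL}$. For some constant $k$, a machine as in Lemma 14 accepts each $x\in L$ within $m^k$ steps and $k\log m$ cells, where $m=|x|+2$. Fix $G\in\mathcal C$ with $\mathsf{uc\text{-}size}(G)\ge4k$. The deep choice reduces $L$ to $\mathsf{PlanExist}(\mathcal C)$. Since the machine and $G$ are fixed, the exponent of this reduction does not depend on $L$. Hence H2 fails.

Suppose next that $\mathsf{cc\text{-}size}$ is unbounded and that $\mathsf{PlanExist}(\mathcal C)$ is in **P**. A language in $\mathbf{NTISP}(n^2,\log n)$ is accepted with one binary work tape in $m=O(|x|^3)$ steps and $k\log m$ cells, for some constant $k$. Fix $G\in\mathcal C$ with $\mathsf{cc\text{-}size}(G)\ge k$. The wide choice shows in the same way that H1 fails.

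Now suppose that H2 fails with exponent $c$. For each $k\ge2$, cut off the machine of Lemma 13 at the space bound for weak components of size $k$. It then accepts a language in **NL**. Some nondeterministic machine $\mathcal A_k$ accepts this language in time $a_kn^c$, for a constant $a_k$.

Let $G_k$ be a directed path on $k$ vertices together with $e_k\ge a_k$ isolated vertices, where the binary expansion of $e_k$ encodes $(\mathcal A_k,a_k)$. Given an instance whose causal graph is some $G_k$, count the isolated vertices, decode the pair, and simulate $\mathcal A_k$ for $a_kn^c\le n^{c+1}$ steps. This puts planning for the class $\{G_k\mid k\ge2\}$ in **NP**, although its $\mathsf{uc\text{-}size}$ is unbounded.

If H1 fails, use fences instead of directed paths. Their $\mathsf{uc\text{-}size}$ is 2, so the machine of Lemma 13 can also be cut off after $n^a$ steps, with $a$ independent of $k$. Padding and the failure of H1 give deterministic machines $\mathcal A_k$ with a common exponent. The same encoding yields a tractable class with unbounded $\mathsf{cc\text{-}size}$. □

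### 6.3 Hardness and Completeness

A graph parameter $\pi$ *grows polynomially* in $\mathcal C$ if there is a polynomial $p$ such that, for every $k$, some $G\in\mathcal C$ has $\pi(G)\ge k$ and at most $p(k)$ vertices. The converse statements below use two non-uniform hypotheses.

- **(H3)** For some $\varepsilon>0$ and all large $m$, no circuit of size $2^{m^\varepsilon}$ decides SAT for all formulae of length at most $m$.
- **(H4)** The same holds for nondeterministic circuits and the problem QBF of evaluating quantified Boolean formulae.

**Theorem 16.** *Let $\mathcal C$ be a class of directed graphs.*

1. *If $\mathsf{cc\text{-}size}$ grows polynomially in $\mathcal C$, then $\mathsf{PlanExist}(\mathcal C)$ is **NP**-hard under non-uniform reductions. The converse holds under H3.*
2. *If $\mathsf{uc\text{-}size}$ grows polynomially in $\mathcal C$, then $\mathsf{PlanExist}(\mathcal C)$ is **PSPACE**-complete under non-uniform reductions. The converse holds under H4.*

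*No advice is needed if graphs witnessing the growth can be computed in time polynomial in $k$.*

*Proof.* For SAT, let $m$ and $k$ be polynomial bounds on the time and space of a nondeterministic machine. Take as advice a polynomial-size graph in $\mathcal C$ with $\mathsf{cc\text{-}size}$ at least $k$, and use the wide choice. For QBF, take a polynomial bound $k$ such that space $k$ and time $2^k$ suffice. Use $m=2$ and the deep choice in a graph with $\mathsf{uc\text{-}size}$ at least $4k$. Membership in **PSPACE** follows from Lemma 13.

For the converses, suppose that the relevant parameter $\pi$ does not grow polynomially. Suppose also that a reduction maps formulae of length at most $m$ to instances of size at most $m^a$. Choose an integer $d>1/\varepsilon$. For infinitely many $k$, every graph in $\mathcal C$ with at most $k^{ad}$ vertices has $\pi<k$. Put $m=k^d$. Lemma 13 then solves the resulting instances in time $2^{O(m^{1/d}\log m)}$, deterministically in part 1 and nondeterministically in part 2. Converting to circuits contradicts H3 or H4. □

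Part 1 shows that Theorem 21 of Bäckström and Jonsson (2013) does not need its condition on degrees and path lengths. Part 2 applies, for instance, to directed paths and to tournaments. For closed classes we obtain a trichotomy with no complexity assumption.

**Corollary 17.** *Let $\mathcal C$ be closed under induced subgraphs. Under non-uniform reductions, $\mathsf{PlanExist}(\mathcal C)$ is*

1. *in **P** if $\mathsf{cc\text{-}size}$ is bounded;*
2. ***NP**-complete if $\mathsf{cc\text{-}size}$ is unbounded and $\mathsf{uc\text{-}size}$ is bounded;*
3. ***PSPACE**-complete if $\mathsf{uc\text{-}size}$ is unbounded.*

*Proof.* If either parameter is at least $k$ in $G$, then it equals $k$ in some induced subgraph on $k$ vertices. Take a weakly connected set, or the first $k$ distinct vertices of a walk. An unbounded parameter therefore grows polynomially, and Theorems 15 and 16 apply. □

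The closure condition disappears in the parameterised setting. The class **XNL** contains the problems solvable nondeterministically in space $f(k)\log n$, for a computable function $f$ of the parameter $k$ (Chen, Flum, & Grohe, 2003). The class **XNLP** additionally requires time $f(k)n^{O(1)}$ (Elberfeld, Stockhusen, & Tantau, 2015; Bodlaender, Groenland, Nederlof, & Swennenhuis, 2021).

**Corollary 18.** *Let $\mathcal C$ be recursively enumerable, and parameterise $\mathsf{PlanExist}(\mathcal C)$ by the number of variables. In the three cases of Corollary 17, the problem is respectively in **P**, **XNLP**-complete and **XNL**-complete, under fpt-reductions.*

*Proof.* Membership follows from Lemma 13. For **XNLP**-hardness, enumerate $\mathcal C$ until a graph with $\mathsf{cc\text{-}size}$ at least $f(k)$ appears. Use the wide choice, with $m\ge n$ a bound of the form $f'(k)n^{O(1)}$ on the running time. An **XNL** machine accepts within space $g(k)\log n$ and time $n^{g(k)}$ for some computable $g$. Here use $m=n$ and the deep choice in a graph with $\mathsf{uc\text{-}size}$ at least $4g(k)$. In both cases the graph depends only on $k$. □

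Finally, we return to classes with polylogarithmic components. Fix an integer $k\ge1$. For each sufficiently large $N$, let $\mathcal F_k$ contain an $N$-vertex graph consisting of a fence on $\lfloor\log^kN\rfloor$ vertices and isolated vertices. Define $\mathcal P_k$ in the same way with a directed path.

**Corollary 19.** *$\mathsf{PlanExist}(\mathcal F_k)$ is complete for $\mathbf{NTISP}(n^{O(1)},\log^{k+1}n)$, and $\mathsf{PlanExist}(\mathcal P_k)$ is complete for $\mathbf{NSPACE}(\log^{k+1}n)$.*

*Proof.* Membership follows from Lemma 13. For hardness, apply Lemma 14 with $N=m=(|x|+2)^c$ for a sufficiently large constant $c$. Use the wide choice for $\mathcal F_k$ and the deep choice for $\mathcal P_k$. In the latter case, $m^t$ exceeds the number of configurations of the simulated machine. □

Neither problem is **NP**-hard under the exponential time hypothesis (Bäckström & Jonsson, 2013, Theorem 24). The two classes have the same weak component sizes, yet the first problem is in **NP**, while the second is outside **NP** if H2 holds.

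## 7. Discussion

With unrestricted domains, a causal graph acts as a resource bound. Weak components provide memory, directed walks provide time, and ancestors can be read from a distance. Degree, treewidth and the number of paths between two vertices have no further effect, up to polynomial-time reductions. Theorem 12 shows, for instance, that deleting transitively implied edges cannot by itself lower the worst-case complexity. Assuming H2, a relaxation that constrains only the causal graph reaches **NP** only by bounding the span of directed walks.

The growth of the domains in our constructions is essential. Consider a polytree in which many sources point to a centre that points to many sinks. Planning for such graphs is tractable for every fixed domain size (Bäckström et al., 2019). Their transitive closures contain every edge from a source to a sink. This allows SAT to be encoded with three-valued sources for the variables and binary sinks for the clauses. No version of Theorem 12 can therefore keep the domains bounded unless $\mathbf P=\mathbf{NP}$.

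Loose plans ignore the cost of moving reversible variables back and forth, so Lemma 7 does not carry over to optimal planning. A bound on plan length limits the changes of a variable much as our supply counters do. This suggests that height should replace rank for optimal planning, but we have not proved such a characterisation.
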